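# The Limit of a Common Random Grid for the Dual Matrix and Eigenvalues of Derivatives of Periodic Multivariate Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dual (Gram) matrix and the covariance eigenvalues of the derivatives of curves that share one grid of $T$ independent uniform points in $[0,1]^g$. The curves are periodic with $m$ bounded derivatives, and the derivative of interest has order $1\le q<m$. Up to logarithmic factors, no estimator has worst-case error below

$$T^{-1/2-\min\{m,\,2(m-q)\}/g}+T^{-2(m-q)(1/g+1/\kappa)},$$

where $\kappa=m$ for $g=1$, $\kappa=4m-3$ for $g=2$ and $\kappa=4m+g-4$ for $g\ge3$. This holds for every number of curves and every noise level. Up to logarithmic factors, the bound is attained for the matrix entries when there is no noise. It is attained for the eigenvalues when the number of curves is a sufficiently high power of $T$ and the noise has known variance and finite fourth moment. Without noise, the first term alone is the rate of the best random grid. Independent points, which are optimal for integration, can thus be polynomially suboptimal for derivatives.

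Keywords: functional principal components, dual method, derivatives, common design, minimax lower bound, random information

JEL codes: C13, C14

## 1 Introduction

Functional principal component analysis (FPCA) can be carried out through the dual matrix, which contains the inner products of the sample curves (Kneip and Utikal, 2001). Grith, Wagner, Härdle and Kneip (2018), henceforth GWHK, extend this approach to derivatives of curves on a $g$-dimensional domain. They compare the decomposition of the dual matrix $M^{(d)}$ of the derivatives with that of the dual matrix $M^{(0)}$ of the curves.

In their Section 2.4 they also advise recording all curves on one random grid. On such a grid a Monte Carlo average estimates the off-diagonal entries of $M^{(0)}$ at rate $T^{-1/2}$ in every dimension. For $M^{(d)}$ they smooth the curves first, and ask for smoothness that grows with $g$. One might hope that this requirement is caused by the noise, and disappears when measurements are precise or curves are plentiful. We show that it does not, and we find the limit that the grid itself imposes.

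Three lines of work are close to this question. At a fixed noise level, integrated squared derivatives are well understood, see Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Birgé and Massart (1995). The lower bounds there come from the noise and vanish with it. For exact function values, Krieg, Novak and Sonnleitner (2022) prove that independent uniform points achieve the optimal Monte Carlo rate for integrating Sobolev functions, and also for approximating them, apart from a logarithm in one case. In functional data analysis, Cai and Yuan (2011) exhibit the discretization error of a common grid for the mean. Bourarach et al. (2026) and Holzmann and Wilk (2026) study it for eigenvalues on a fixed univariate grid, and the latter obtain the minimax rate. Belhakem (2026) shows that, for univariate curves of smoothness at most one, a shared random grid and a regular grid give the same noiseless rates for the covariance and its leading eigenprojection. We know of no earlier determination of the minimax exponent for integrated products of derivatives from exact values at independent points, or for eigenvalues of derivatives on a common random grid.

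We find that this exponent is governed by rare clusters of grid points. Close pairs are optimal for $g\ge3$, nearly collinear triples for $g=2$, and groups of $m+1$ points for $g=1$. Differences across unusually close points are an established tool for variance estimation, see Robins et al. (2008), Shen et al. (2020), Aronow and Lopatto (2026) and the references there. The main difficulty here is the converse: we must show that no larger or more degenerate cluster carries more information.

The results concern periodic curves with an integer number of derivatives, and the bounds match up to powers of $\log T$. The lower bound holds for all sample sizes and noise levels. The upper bounds need exact values or, for eigenvalues, sufficiently many curves and a known noise variance.

Section 2 gives the model, the lower bound and the estimator. Section 3 applies the results to the choice of a grid, and Section 4 concludes. All proofs are in the Appendix.

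## 2 Methodology

### 2.1 The dual matrix of derivatives

Fix a multi-index $d\in\mathbb N_0^g$ and an integer $m$ with $1\le q<m$, where $q=|d|$. Let $\mathcal F$ be the set of $m$ times continuously differentiable functions on $\mathbb R^g$ that have period one in each variable and whose partial derivatives of orders $0,\dots,m$ are bounded by one. Put

$$Q(f_1,f_2)=\int_{[0,1]^g}f_1^{(d)}(t)f_2^{(d)}(t)\,dt,\qquad Q(f)=Q(f,f).$$

Let $X_1,\dots,X_N$ be independent copies of a centered random function $X$ with values in $\mathcal F$. The dual matrix has entries $M^{(d)}_{ij}=Q(X_i,X_j)$. We write $\lambda^{(d)}_1\ge\lambda^{(d)}_2\ge\dots$ for the eigenvalues of the covariance operator of $X^{(d)}$.

### 2.2 The model

We observe independent uniform points $t_1,\dots,t_T$ in $[0,1]^g$ and

$$Y_i(t_l)=X_i(t_l)+\varepsilon_{il},\qquad i=1,\dots,N,\quad l=1,\dots,T. \tag{1}$$

The assumptions are collected in Appendix 5.1. Probabilities and expectations include the randomness of the grid. Throughout, $\Lambda=\log T$. Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $T$" depend only on $g,m,d$. Define

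$$\kappa=\begin{cases}m,&g=1,\\ 4m-3,&g=2,\\ 4m+g-4,&g\ge3,\end{cases}$$

and

$$\alpha_0=\frac{\min\{m,2(m-q)\}}{g},\qquad \alpha_1=\alpha_0+\frac12,\qquad \alpha_2=2(m-q)\Big(\frac1g+\frac1\kappa\Big),\qquad \alpha_*=\min(\alpha_1,\alpha_2).$$

### 2.3 Lower bound

**1. Clusters of grid points —** We first measure how well a finite set can separate a rapidly varying function from a smooth background. For $S=\{z_1,\dots,z_n\}\subset[0,1]^g$ and $w\in\mathbb R^n$, write $w(F)=\sum_lw_lF(z_l)$. Let $\|P\|_1$ be the sum of the absolute coefficients of a polynomial $P$. Call $w$ *admissible* if $|w(P)|\le\|P\|_1$ for all $P$ of degree at most $n$. Put

$$K_h(S)=\sup\big\{|w(F)|:\ w\text{ admissible},\ |F|\le1,\ F\text{ is }h^{-1}\text{-Lipschitz}\big\}.$$

**Lemma 2.1** *Let $T$ be large, $2\le n\le\Lambda$ and $0<h\le1$. Let $S$ consist of $n$ independent uniform points in $[0,1]^g$, and let $\mathcal E$ be the event that their smallest distance lies in $[T^{-2},\sqrt g\,h]$. There is $c_1=c_1(g)$ such that*

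$$\begin{aligned}
\mathsf E[K_h(S)1_{\mathcal E}]&\le\Lambda^{c_1n}&&\text{if }g=1,\\
\mathsf E[K_h(S)^41_{\mathcal E}]&\le\Lambda^{c_1n}h^{-3}&&\text{if }g=2,\\
\mathsf E[K_h(S)^41_{\mathcal E}]&\le\Lambda^{c_1n}h^{g-4}&&\text{if }g\ge3.
\end{aligned}$$

The proof is in Appendix 5.2. Although $K_h(S)$ can be of order $h^{1-n}$, the powers of $h$ in the lemma do not depend on $n$.

**2. A one-factor model —** The lower bound already holds for one factor with eigenvalues bounded away from zero. With $c_0=(2\pi)^{-2m}/16$, let

$$\mathcal F_0=\Big\{\gamma\in\mathcal F:\ \int_{[0,1]^g}\gamma^2\ge c_0,\ Q(\gamma)\ge c_0\Big\}.$$

Let $\mathsf P_\gamma$ refer to model (1) with $X_i=\delta_i\gamma$, where the $\delta_i$ are independent fair signs.

**Proposition 2.2** *Let Assumptions 5.1 and 5.2 hold and let $T$ be large. Take any $N\ge1$ and any error distribution, including $\varepsilon_{il}=0$. Let $\vartheta$ be $\lambda_1^{(d)}$ or any entry of $M^{(d)}$. Every estimator $\hat\vartheta$ satisfies*

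$$\sup_{\gamma\in\mathcal F_0}\mathsf P_\gamma\big(|\hat\vartheta-\vartheta|\ge\Lambda^{-c}\,T^{-\alpha_*}\big)\ge\frac14 .$$

The proof is in Appendix 5.3. The bound also applies to any larger class, in particular to nonperiodic curves on the cube.

The following heuristic explains $\kappa$ and is not used in the proofs. Measure lengths in units of the spacing $T^{-1/g}$, and heights in units of $T^{-m/g}$. About $Th^{k+(g-1)k(k+1)/2}$ groups of $k+1$ grid points have diameter of order $h$ and lie within $h^k$ of a smooth arc. A $k$-th difference along such a group reduces the smooth background to size $h^k$, while an oscillation of wavelength $h$ keeps its size $h^m$. For detecting a change in variance, each group therefore supplies information $h^{4(m-k)}$. The total is $Th^\kappa$ for the best $k$, because

$$\kappa=\min_{1\le k\le m}\Big\{k+\frac{(g-1)k(k+1)}2+4(m-k)\Big\}.$$

### 2.4 Estimation procedure

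We first estimate $Q(f)$ from the exact values $\mathbf f=(f(t_1),\dots,f(t_T))^\top$. Set

$$n=\lfloor T/2\rfloor,\qquad 1/b=\big\lfloor(T/\Lambda^2)^{1/g}\big\rfloor,\qquad h=T^{-1/\kappa},\qquad k=\begin{cases}m,&g=1,\\2,&g=2,\\1,&g\ge3.\end{cases}$$

**1. Pilot fit —** From the first $n$ points compute the local polynomial fit $\tilde f$ of Lemma 5.4 with bandwidth $b$. If these points do not satisfy the hypothesis of that lemma, the final estimate is zero. Otherwise put $R=f-\tilde f$. Integration by parts gives

$$Q(f)=Q(\tilde f)+2(-1)^q\int_{[0,1]^g}\tilde f^{(2d)}R+Q(R). \tag{2}$$

The first term is known. We estimate the integral by the average of its integrand over $t_{n+1},\dots,t_{2n}$. The clusters are needed for $Q(R)$.

**2. Differences along random stencils —** Let $\tau_0=0$ and $\tau_1=1$, and let $\tau_j$ be independent and uniform on $[j,j+\frac12]$ for $2\le j\le k$. The divided difference on these nodes has bounded coefficients $a_j=\prod_{l\ne j}(\tau_j-\tau_l)^{-1}$. Put

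$$\Psi(z)=\mathsf E\Big|\sum_{j=0}^ka_je^{\mathrm i\tau_jz}\Big|^2,\qquad z\in\mathbb R.$$

Let $\theta$ be uniform on the unit sphere of $\mathbb R^g$ and $\eta$ uniform on $[-1,1]$. In Appendix 5.4 we construct bounded functions $\omega_1,\omega_2,\omega_3$ with $|\omega_1(s)|\le Cs^{-2q-1}$ and

$$\begin{gathered}
\Big|\int_1^\infty\omega_1(s)\Psi(sz)\,ds-z^{2q}\Big|\le Cz^{2m}\quad(z\in\mathbb R),\\
\mathsf E\big[\omega_2(\theta)(\theta^\top\xi)^{2q}\big]=\xi^{2d}\quad(\xi\in\mathbb R^g),\qquad
\mathsf E\big[\omega_3(\eta)\eta^p\big]=1_{\{p=0\}}\quad(0\le p<2m).
\end{gathered} \tag{3}$$

Fix a scale $u\in\{h,2h,4h,\dots\}$ and write $\rho=\min(1,u)$. Take $t$ uniform on $[0,1]^g$ and $s$ uniform on $[u,2u]$, with all auxiliary variables independent. The stencil consists of the points

$$y_j=t+bs\tau_j\theta,\qquad j=0,\dots,k.$$

If $g=2$ we shift $y_2$ by $bh\rho\,\eta\,\theta^\perp$, where $\theta^\perp$ is $\theta$ rotated by a right angle. Define

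$$D_u=\sum_{j=0}^ka_jR(y_j),\qquad \Omega_u=(bh)^{-2q}\,\frac uh\,\omega_1(s/h)\,\omega_2(\theta)\,\omega_3(\eta).$$

Let $y$ denote $(y_0,\dots,y_k)$ modulo one. It has a density $p_u$, and we set

$$H_u(y)=p_u(y)\sum_{j,l=0}^k\mathsf E[\Omega_ua_ja_l\mid y]\,R(y_j)R(y_l).$$

This is a quadratic form in the values of $R$ with known coefficients, and $\int H_u=\mathsf E[\Omega_uD_u^2]$ for fixed $R$. Let $\hat Q_u$ be the average of $H_u$ over all ordered $(k+1)$-tuples of distinct points among $t_{n+1},\dots,t_{2n}$. We estimate $Q(R)$ by $\sum_u\hat Q_u$.

**3. Estimation of $M^{(d)}$ —** Adding the three terms of (2) gives a quadratic form $\mathbf f^\top A\mathbf f$, where the symmetric matrix $A$ depends only on the grid. With exact values $\mathbf X_i=(X_i(t_l))_{l\le T}$, we estimate $M_{ij}^{(d)}$ by $\mathbf X_i^\top A\mathbf X_j$.

**4. Estimating the eigenvalues —** In model (1), put $\mathbf Y_i=(Y_i(t_l))_{l\le T}$, and let $\hat\Sigma$ be the positive semidefinite part of $N^{-1}\sum_i\mathbf Y_i\mathbf Y_i^\top-\sigma^2I$. Let $\hat\lambda^{(d)}_r$ be the $r$-th largest positive eigenvalue of $\hat\Sigma^{1/2}A\hat\Sigma^{1/2}$, or zero if there is none.

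**Proposition 2.3** *Let Assumptions 5.1 and 5.2 hold and let $T$ be large.*

a) *For all $f_1,f_2\in\mathcal F$,*

$$\Big(\mathsf E\big|\mathbf f_1^\top A\mathbf f_2-Q(f_1,f_2)\big|^2\Big)^{1/2}\le\Lambda^cT^{-\alpha_*}.$$

b) *If Assumption 5.3 also holds, then, uniformly over the law of $X$,*

$$\mathsf E\sup_{r\ge1}\big|\hat\lambda_r^{(d)}-\lambda_r^{(d)}\big|\le\Lambda^cT^{-\alpha_*}+C_\varepsilon T^cN^{-1/4},$$

*where $C_\varepsilon$ depends also on the fourth moment of the errors.*

The proof is in Appendix 5.4. Part b) needs neither finite rank nor gaps between eigenvalues. Together with Proposition 2.2 it shows that $\alpha_*$ is the minimax exponent for $\lambda_1^{(d)}$ once $N$ exceeds a fixed power of $T$. We have not optimized that power.

### 2.5 Parallel to Krieg, Novak and Sonnleitner (2022)

For integrating functions with $m$ bounded derivatives, the best random grid has error of order $T^{-m/g-1/2}$ (Bakhvalov, 1959). Corollary 1 of Krieg, Novak and Sonnleitner (2022) shows that independent uniform points attain this order. The corresponding benchmarks for $Q$ follow from classical arguments.

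**Proposition 2.4** *Let $1\le q<m$. Consider the minimax root mean squared error for $Q(f_1,f_2)$ over $f_1,f_2\in\mathcal F$, based on exact values on a common grid of $T$ points.*

a) *For the best deterministic grid it is of exact order $T^{-\alpha_0}$.*

b) *For the best random grid, with any joint distribution not depending on the functions, it is of exact order $T^{-\alpha_1}$.*

The proof is in Appendix 5.5. Since $\alpha_*>\alpha_0$, independent points always improve on deterministic ones. They are polynomially worse than the best random grid exactly when $\alpha_2<\alpha_1$. This happens whenever $g\ge2$ and $m\le2q$, because then $\alpha_1-\alpha_2=\frac12-2(m-q)/\kappa>0$. For fixed $m$ and $q$, it also happens for all large $g$.

## 3 Application to the choice of a grid

### 3.1 The parametric rate

Since $\alpha_1>1/2$, the rate $T^{-1/2}$ is impossible on a common independent uniform grid if $\alpha_2<1/2$. If $\alpha_2>1/2$, it is attained for the entries with exact values, and for the eigenvalues with enough curves under Assumption 5.3. For first derivatives of twice differentiable curves, it is therefore available in dimensions $g\le6$. In dimensions $g\ge7$ it fails for every number of curves, even without noise.

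For $g\ge3$ the equation $\alpha_2=1/2$ reads

$$4(m-q)(4m+2g-4)=g(4m+g-4).$$

For fixed $q$ and $g\to\infty$, its solution satisfies $m/g\to(\sqrt5-1)/8\approx0.155$. Remark 2.3 of GWHK asks for $m>g/2-1+3q$ with noisy data, and the classical threshold for periodic functions at a fixed noise level is $2q+g/4$. Removing the noise thus lowers the required smoothness, but the requirement remains proportional to the dimension.

### 3.2 Comparison of designs

| $g$ | $q$ | $m$ | Best deterministic grid, $\alpha_0$ | Independent uniform grid, $\alpha_*$ | Best random grid, $\alpha_1$ |
|---|---|---|---|---|---|
| 1 | 4 | 5 | 2 | 12/5 | 5/2 |
| 2 | 2 | 3 | 1 | 11/9 | 3/2 |
| 2 | 2 | 4 | 2 | 30/13 | 5/2 |
| 3 | 1 | 2 | 2/3 | 20/21 | 7/6 |
| 7 | 1 | 2 | 2/7 | 36/77 | 11/14 |

Table 1. Minimax exponents for an entry of $M^{(d)}$ from exact values of periodic curves.

The rows with $g=q=2$ have the dimension and derivative order of the state price density example of GWHK. Call price surfaces are not periodic, so for nonperiodic smoothness classes these rows give only lower bounds on the error.

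The best random grid combines a lattice with small finite-difference stencils at random locations. If $m\ge2q$, its rate for $M^{(d)}$ is $T^{-m/g-1/2}$. This is the rate that optimal integration of $X_iX_j$ gives for $M^{(0)}$. For such periodic curves observed exactly, any polynomial disadvantage of $M^{(d)}$ is therefore caused by the choice of grid.

## 4 Conclusions

A common grid of independent uniform points limits the accuracy of the dual matrix of derivatives and of the associated eigenvalues, however many curves are recorded. For periodic curves of integer smoothness, we have found the exponent of this limit in every dimension. The exact logarithmic factors remain open. So do matching bounds for nonperiodic curves, and for a fixed noise level with a moderate number of curves.

## 5 Appendix

### 5.1 Assumptions summary

**Assumption 5.1** *The integers $g,m,q$ satisfy $g\ge1$ and $1\le q=|d|<m$. The curves are i.i.d., centered and take values in $\mathcal F$.*

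**Assumption 5.2** *The points $t_1,\dots,t_T$ are independent, uniform on $[0,1]^g$ and common to all curves. The grid, the curves and the errors are mutually independent.*

**Assumption 5.3** *The errors are i.i.d. with mean zero, known variance $\sigma^2$ and finite fourth moment.*

### 5.2 Proof of Lemma 2.1

In this proof $\lesssim$ denotes an inequality up to a factor $\Lambda^{cn}$ with $c=c(g)$. Since $n\le\Lambda$, this absorbs factors $C^n$ and $n^{Cn}$. Note that $\|\cdot\|_1$ is submultiplicative.

**1. Univariate case —** Apply an admissible $w$ to $\prod_{l\ne j}(z-z_l)$. This gives $|w_j|\le2^n\prod_{l\ne j}|z_j-z_l|^{-1}$. On $\mathcal E$ all distances are at least $T^{-2}$, so integration over each $z_l$, $l\neq j$, contributes at most $4\Lambda$. The claim follows from $|w(F)|\le\sum_j|w_j|$.

**2. A pair of polynomials —** From now on $g\ge2$. Fix an orthonormal frame, and let $x,y$ be the first two coordinates in it. For any $p$ points, with coordinates $(x_l,y_l)$, we construct polynomials

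$$P_i=U_i(x)+yV_i(x),\qquad i=1,2,$$

that vanish at all these points, have degree at most $p+1$, and satisfy $\|P_i\|_1\le C^{p+1}$ and

$$|U_1V_2-U_2V_1|=\prod_l|x-x_l|.$$

Start from $(P_1,P_2)=(1,y)$. For each new point, rotate the pair so that its second member vanishes there, and then multiply its first member by $x-x_l$. Each step preserves the earlier zeros and multiplies the determinant by $x-x_l$. This is an orthogonal version of the Welch–Berlekamp recursion for rational interpolation.

The function $\Phi=P_1^2+P_2^2$ is quadratic in $y$, and elementary integration gives

$$\int_{\mathbb R}\frac{dy}{\Phi(x,y)}=\frac{\pi}{\prod_l|x-x_l|}. \tag{4}$$

**3. Reduction to two points —** We bound the fourth power of $K_h$ by a product to which (4) can be applied twice. The idea is modelled on the proof of Minami's estimate by Combes, Germinet and Klein (2009).

Take $w$ and $F$ as in the definition of $K_h$. Label the points so that $|w_1|$ is largest, and so that $l=2$ maximizes $|w_l|\min(1,|z_l-z_1|/h)$ over $l\ge2$. We have $|w(1)|\le1$ and

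$$w(F)=F(z_1)w(1)+\sum_{l\ge2}w_l\{F(z_l)-F(z_1)\}.$$

Hence $|w(F)|\le1+2n|w_2|\min(1,|z_1-z_2|/h)$.

Let $\Phi_1$ be built from $z_2,\dots,z_n$ and $\Phi_2$ from $z_3,\dots,z_n$. Apply $w$ to the two polynomials of $\Phi_1$. Apply it also to the two polynomials of $\Phi_2$, each multiplied by $(z-z_1)^\top(z_2-z_1)/|z_2-z_1|$. All four have degree at most $n$, so

$$w_1^2\,\Phi_1(z_1)\lesssim1,\qquad w_2^2\,|z_1-z_2|^2\,\Phi_2(z_2)\lesssim1.$$

Since $w_2^4\le w_1^2w_2^2$, in every frame

$$K_h(S)^4\lesssim1+\sum_{\text{labelings}}\Xi,\qquad \Xi=\frac{\min(1,|z_1-z_2|/h)^4}{|z_1-z_2|^2\,\Phi_1(z_1)\,\Phi_2(z_2)}. \tag{5}$$

Let $\mathcal G$ be the event that $|x_j-x_l|\ge c'n^{-2}|z_j-z_l|$ for all $j,l$. If $c'=c'(g)$ is small, a union bound shows that, for each fixed $S$, a uniformly random frame satisfies $\mathcal G$ with probability at least $1/2$. Consequently

$$\mathsf E[K_h^41_{\mathcal E}]\le2\sup_{\text{frames}}\mathsf E[K_h^41_{\mathcal E\cap\mathcal G}].$$

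The constant term in (5) contributes $\mathsf P(\mathcal E)\le Cn^2h^g$, which is within the asserted bounds. By exchangeability, it remains to bound $\mathsf E[\Xi1_{\mathcal E\cap\mathcal G}]$ for one frame and one labeling.

**4. Integration —** Cover $\mathcal E\cap\mathcal G$ by pieces as follows. Specify a pair of points at distance at most $\sqrt g\,h$. Specify also integer powers of two $\ell,r_l,s_l$ such that

$$|z_1-z_2|\in(\ell/2,\ell],\qquad |z_1-z_l|\in(r_l/2,r_l],\qquad |z_2-z_l|\in(s_l/2,s_l],\qquad l\ge3.$$

At most $n^2(C\Lambda)^{2n}$ pieces are needed, so it suffices to treat one. Put $r=\min_lr_l$ and $s=\min_ls_l$, with $r=s=1$ if $n=2$.

The function $1/\{\Phi_1(z_1)\Phi_2(z_2)\}$ depends only on the first two coordinates of the points. We enlarge the piece to a product of one region for these coordinates and one region for each further direction. In the first region we keep the two-sided bounds on differences of the $x$-coordinates that hold on the piece, and integrate in the following order.

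- The factor $\Phi_2(z_2)$ does not involve $z_1$. By (4) and $\mathcal G$, the integral over $y_1\in\mathbb R$ contributes $\lesssim(\ell\prod_lr_l)^{-1}$. The variable $x_1$ ranges over an interval of length at most $C\min(\ell,r)$.
- Likewise, the integral over $y_2\in\mathbb R$ contributes $\lesssim(\prod_ls_l)^{-1}$, and $x_2$ ranges over an interval of length at most $Cs$.
- If $r_j=r$, every $z_l$ with $l\ge3$ lies within $2r_l$ of $z_j$. The first two coordinates of $z_3,\dots,z_n$ thus range over a set of volume $\lesssim r^{-2}\prod_lr_l^2$. In the same way this volume is $\lesssim s^{-2}\prod_ls_l^2$. Taking the geometric mean, it is $\lesssim(rs)^{-1}\prod_lr_ls_l$.

The product of these factors is

$$\frac{\min(\ell,r)}{\ell\prod_lr_l}\cdot\frac{s}{\prod_ls_l}\cdot\frac{\prod_lr_ls_l}{rs}=\frac1{\max(\ell,r)}.$$

In each of the other $g-2$ directions, the $n$ coordinates range over a set of volume $\lesssim\min(\ell r,h)$. The bound $\ell r$ comes from the distances to $z_1$, and the bound $h$ from the specified close pair. The integral of $\Xi$ over the piece is therefore

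$$\lesssim\frac{\min(1,\ell/h)^4\,\min(\ell r,h)^{g-2}}{\ell^2\max(\ell,r)}.$$

For $g=2$ this is at most $\min(1,\ell/h)^4\ell^{-3}\le h^{-3}$. For $g\ge3$ use $\min(\ell r,h)^{g-2}\le\ell r\,h^{g-3}$. The expression is then at most $\min(1,\ell/h)^4\ell^{-1}h^{g-3}\le h^{g-4}$. ∎

### 5.3 Proof of Proposition 2.2

Under $\mathsf P_\gamma$ we have $\lambda_1^{(d)}=Q(\gamma)$ and $M^{(d)}_{ij}=\delta_i\delta_jQ(\gamma)$. Given $(t_l,\gamma(t_l))_{l\le T}$, one can draw the signs and errors and so simulate model (1). It therefore suffices to bound the error of randomized estimators of $Q(\gamma)$ from exact values.

Put $\gamma_0(t)=\frac12(2\pi)^{-m}\cos(2\pi\mathbf 1^\top t)$. Then $2\gamma_0\in\mathcal F$ and $(-1)^q\gamma_0^{(2d)}=(2\pi)^{2q}\gamma_0$. Every element of $\mathcal F$ that is close enough to $\gamma_0$ in $C^q$ lies in $\mathcal F_0$. Fix a smooth $\psi\ge0$, not identically zero, with compact support in $(0,1)^g$ and with derivatives of orders $0,\dots,m$ bounded by $1/2$. The scales $b$ and $h$ are chosen afresh in this proof.

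**1. The exponent $\alpha_1$ —** This part follows Bakhvalov's argument and holds for any distribution of the grid. Divide $[0,1]^g$ into cubes of side $b$, with $1/b=\lceil(8T)^{1/g}\rceil$. The fraction of cubes on which $\gamma_0\ge\frac12\max\gamma_0$ tends to $1/3$, so there are at least $2T$ of them for large $T$. For each such cube $I$, let $\psi_I$ be $\psi$ translated and dilated to $I$. Put

$$\gamma=\gamma_0+b^m\sum_I\chi_I\psi_I,$$

with independent fair $\chi_I\in\{0,1\}$. Then $\gamma\in\mathcal F_0$ for large $T$, and $Q(\gamma)=Q(\gamma_0)+\sum_I\chi_I\Delta_I$, where

$$\Delta_I=2(2\pi)^{2q}b^m\int\gamma_0\psi_I+b^{2(m-q)+g}Q(\psi)\ \ge\ \Delta_0:=cT^{-1-\alpha_0}. \tag{6}$$

Given the grid, select $T$ of these cubes whose interiors contain no grid point. Condition on all other $\chi_I$, which determine the data. By the Littlewood–Offord lemma of Erdős (1945), $Q(\gamma)$ falls in a given half-open interval of length $\Delta_0$ with conditional probability at most $\binom T{\lfloor T/2\rfloor}2^{-T}\le T^{-1/2}$. Every estimator thus errs by at least $\sqrt T\Delta_0/8\ge cT^{-\alpha_1}$ with probability at least $1/2$.

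This proves the proposition if $\alpha_1\le\alpha_2$. From now on assume $\alpha_2<\alpha_1$.

**2. Two priors —** With $c_1$ from Lemma 2.1, let

$$1/b=\big\lceil(T\Lambda^{c_1+1})^{1/g}\big\rceil,\qquad 1/h=\big\lceil b^{-g/\kappa}\big\rceil.$$

Then $Tb^g\le\Lambda^{-c_1-1}$ and $h^\kappa\le b^g$. For $v\in\{0,1\}$, define

$$\begin{aligned}
G(z)&=\sum_{|\nu|\le\Lambda}2^{-|\nu|}\zeta_\nu z^\nu,\\
W_v(z)&=\sum_{j\in\mathbb Z^g}\psi(z-j)\big\{\zeta'_j\cos(vL\mathbf 1^\top z)+\zeta''_j\sin(vL\mathbf 1^\top z)\big\},\\
Z_v(z)&=\psi(z)\{G(z)+h^mW_v(z/h)\},
\end{aligned}$$

where all coefficients $\zeta,\zeta',\zeta''$ are independent standard normal variables. Put

$$J_v=\int\big|\{\psi(z)e^{\mathrm ivL\mathbf 1^\top z}\}^{(d)}\big|^2dz.$$

Since $J_1\sim L^{2q}\int\psi^2$ as $L\to\infty$, we can fix a constant $L$ with $J_1>J_0$. The variance of $W_v(z)$ does not depend on $v$.

Divide $[0,1]^g$ into cells $I$ of side $b$ with lower corners $t_I$. With independent copies $Z_{v,I}$, let $\gamma^{[v]}$ be the periodic function given on the unit cube by

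$$\gamma^{[v]}(t)=\gamma_0(t)+\Lambda^{-2}b^m\sum_IZ_{v,I}\{(t-t_I)/b\}.$$

Only polynomially many normal variables enter, so with probability tending to one all are bounded by $\Lambda$. On that event, the derivatives of $\gamma^{[v]}-\gamma_0$ of orders $0,\dots,m$ are bounded by $C/\Lambda$. Hence $\mathsf P(\gamma^{[v]}\in\mathcal F_0)\to1$.

**3. Separation —** The function $z\mapsto\mathsf E\,W_v^{(d)}(z)^2$ is periodic with mean $J_v$. Leibniz's rule gives

$$\mathsf E\,Q(Z_v)=\mathsf E\,Q(\psi G)+h^{2(m-q)}\Big\{J_v\int\psi^2+o(1)\Big\}.$$

The means of $Q(\gamma^{[1]})$ and $Q(\gamma^{[0]})$ therefore differ by

$$\Delta\asymp\Lambda^{-4}(bh)^{2(m-q)}\ge\Lambda^{-c}T^{-\alpha_2}.$$

The Gaussian variables $Z_v(z)$ and $Z_v^{(d)}(z)$ have bounded variances. Thus $Q(\gamma^{[v]})-Q(\gamma_0)$ is a sum of $b^{-g}$ independent terms, each with variance at most $Cb^{2g}(b^m+b^{2(m-q)})^2$. Its standard deviation is at most $CT^{-\alpha_1}=o(\Delta)$.

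**4. Information in one cell —** Let $\mathcal H$ denote one minus the Hellinger affinity. Consider centered normal laws with positive definite covariances $B_0,B_1$, and let $\mu_j$ be the eigenvalues of $B_0^{-1/2}B_1B_0^{-1/2}$. Then

$$\mathcal H=1-\prod_j\Big(\frac{2\sqrt{\mu_j}}{1+\mu_j}\Big)^{1/2}\le\sum_j(\mu_j-1)^2=\big\|B_0^{-1/2}(B_1-B_0)B_0^{-1/2}\big\|_F^2. \tag{7}$$

Condition on the grid. Take a cell with $n\le\Lambda$ distinct points, and rescale them to a set $S\subset[0,1]^g$. The data in the cell are a known function of the values of $G+h^mW_v(\cdot/h)$ on $S$. These values are centered normal with covariance

$$B_v=B+h^{2m}\sum_F\mathbf F\mathbf F^\top.$$

Here $B$ is the covariance of $G$ on $S$, which is invertible by polynomial interpolation. The sum has at most $2n$ nonzero terms. Each $\mathbf F$ is the restriction to $S$ of a function $F$, depending on $v$, that is bounded by one and $C/h$-Lipschitz.

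If all distances in $S$ exceed $\sqrt g\,h$, the values of $W_v(\cdot/h)$ on $S$ are independent, and so $B_0=B_1$. In general, $w^\top Bw\le1$ implies $|w(z^\nu)|\le2^{|\nu|}$ for $|\nu|\le n$, so that $2^{-n}w$ is admissible. Since $B_0-B$ is positive semidefinite,

$$\mathbf F^\top B_0^{-1}\mathbf F\le\mathbf F^\top B^{-1}\mathbf F=\sup_{w^\top Bw\le1}w(F)^2\le C4^nK_h(S)^2.$$

By (7) and the triangle inequality, the two laws of the data in the cell satisfy

$$\mathcal H\le\min\{1,\,C^nh^{4m}K_h(S)^4\}.$$

Given the number of points in the cell, they are independent and uniform. We apply Lemma 2.1, using $\min(1,x^4)\le x$ when $g=1$. In all dimensions this gives

$$\mathsf E[\mathcal H1_{\mathcal E}\mid n]\le(C\Lambda^{c_1})^nh^\kappa,\qquad 2\le n\le\Lambda. \tag{8}$$

**5. Conclusion —** A given cell contains at least $n$ points with probability at most $(Tb^g)^n$. Call the grid *regular* if no cell has more than $\Lambda$ points and no two points are closer than $bT^{-2}$. The grid fails to be regular with probability at most $b^{-g}\Lambda^{-\Lambda}+Cb^g=o(1)$.

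Given the grid, the cells are independent, and $\mathcal H$ is subadditive over them. By (8), the expected sum over cells, restricted to regular grids, is at most

$$b^{-g}\sum_{n\ge2}(Tb^g)^n(C\Lambda^{c_1})^nh^\kappa\le\sum_{n\ge2}(C/\Lambda)^n=o(1).$$

Total variation is at most $\sqrt{2\mathcal H}$. The joint laws of the grid and the values under the two priors therefore have total variation distance $o(1)$.

Given an estimator, choose the $v$ for which $\mathsf E\,Q(\gamma^{[v]})$ is nearer to the estimate. Under one of the priors this test errs with probability at least $1/2-o(1)$. By Step 3 and Chebyshev's inequality, under that prior the estimation error is at least $\Delta/4$ with probability at least $1/2-o(1)$. The prior gives mass $1-o(1)$ to $\mathcal F_0$, which proves the proposition. ∎

### 5.4 Proof of Proposition 2.3

**1. The pilot fit —** We use a standard construction.

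**Lemma 5.4** *There is an integer $J=J(g,m)$ with the following property. Let $1/b\ge4$ be an integer, and let a finite set $S$ meet every cube in the partition of $[0,1]^g$ into cubes of side $b/J$. Then there is a linear map from $f|_S$ to a smooth periodic function $\tilde f$ with $\|\tilde f^{(\nu)}\|_\infty\le Cb^{-|\nu|}\max_S|f|$ for $|\nu|\le2m$. For $f\in\mathcal F$,*

$$\|(f-\tilde f)^{(\nu)}\|_\infty\le Cb^{m-|\nu|}\quad(|\nu|\le m),\qquad \|\tilde f^{(2d)}\|_\infty\le C(1+b^{m-2q}). \tag{9}$$

*Proof.* Fix nodes in $(0,1)^g$ that are unisolvent for polynomials of degree less than $m$. For large $J$ they remain unisolvent, with uniformly bounded Lagrange polynomials, when each is moved by at most $\sqrt g/J$. In each cube $I$ of side $b$, let $P_I$ interpolate $f$ at the points of $S$ nearest to the rescaled nodes. Taylor's theorem gives $|(f-P_I)^{(\nu)}|\le Cb^{m-|\nu|}$ on $I$ and its neighbours, for $f\in\mathcal F$ and $|\nu|\le m$.

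Extend the construction periodically and put $\tilde f=\sum_I\phi_IP_I$. Here $(\phi_I)$ is a smooth partition of unity by translates, subordinate to the doubled cubes, with $|\phi_I^{(\nu)}|\le C_\nu b^{-|\nu|}$. Leibniz's rule gives the first two bounds, and the third when $2q\le m$. When $2q>m$, we have on $I$

$$\tilde f^{(2d)}=\sum_{I'}\{\phi_{I'}(P_{I'}-P_I)\}^{(2d)}.$$

For neighbouring cubes, every derivative of $P_{I'}-P_I$ of order $j$ is $O(b^{m-j})$, which gives the third bound. ∎

With $b$ and $n$ as in Section 2.4, the hypothesis of the lemma fails with probability at most $CT\exp(-\Lambda^2/C)$. As $|Q(f)|\le1$, this event is negligible. We condition on the first $n$ points and assume that the hypothesis holds. By (9), the estimate of the middle term of (2) has root mean squared error at most

$$CT^{-1/2}\big(b^m+b^{2(m-q)}\big). \tag{10}$$

**2. The weights in (3) —** By the Hermite–Genocchi formula,

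$$\sum_ja_je^{\mathrm i\tau_jz}=\frac{(\mathrm iz)^k}{k!}\,\mathsf E[e^{\mathrm izU}\mid\tau],$$

where $U$ is a convex combination of the nodes with weights uniform on the simplex. Let $U'$ be a conditionally independent copy of $U$. Then

$$\Psi(z)=\frac{z^{2k}}{k!^2}\,\mathsf E\cos\{z(U-U')\}=\sum_{p\ge k}\Psi_pz^{2p},$$

and every $\Psi_p$ with $p\ge k$ is nonzero. Also, $\Psi$ is bounded and nonnegative on $\mathbb R$.

If $q\ge k$, put $\bar\omega=0$. If $q<k$, put

$$\bar\omega(s)=s^{-2q-1}\Big/\int_0^\infty\Psi(x)x^{-2q-1}dx,$$

so that $\int_0^\infty\bar\omega(s)\Psi(sz)\,ds=z^{2q}$. In both cases $z^{2q}-\int_1^\infty\bar\omega(s)\Psi(sz)\,ds$ is an everywhere convergent series $\sum_{p\ge k}e_pz^{2p}$. Choose a bounded $\tilde\omega$ supported on $[1,2]$ with $\Psi_p\int\tilde\omega(s)s^{2p}ds=e_p$ for $k\le p<m$, and set $\omega_1=\bar\omega+\tilde\omega$ on $[1,\infty)$. The first bound in (3) holds for $|z|\le1$ by Taylor expansion. For $|z|\ge1$ it holds because the integral is bounded.

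The polynomials $(\theta^\top\xi)^{2q}$ span the homogeneous polynomials of degree $2q$ in $\xi$. A linear functional that annihilates all their averages with bounded weights annihilates each of them, by continuity in $\theta$. So $\omega_2$ exists. Finally, $\omega_3$ can be taken to be a polynomial.

**3. Bias —** Write $R(t)=\sum_{\xi\in2\pi\mathbb Z^g}R_\xi e^{\mathrm i\xi^\top t}$. By (9), $\sum_\xi|R_\xi|^2|\xi|^{2m}\le C$. Also $|\Omega_u|\le C(bu)^{-2q}$.

First ignore the shift of $y_2$. Parseval's identity and (3) give

$$\begin{aligned}
\sum_u\mathsf E[\Omega_uD_u^2]&=\sum_\xi|R_\xi|^2\,\mathsf E\Big[\omega_2(\theta)(bh)^{-2q}\int_1^\infty\omega_1(s)\Psi(sbh\,\theta^\top\xi)\,ds\Big]\\
&=\sum_\xi|R_\xi|^2\big\{\xi^{2d}+O\big((bh)^{2(m-q)}|\xi|^{2m}\big)\big\}=Q(R)+O\big((bh)^{2(m-q)}\big).
\end{aligned}$$

For $g=2$, the shift multiplies the cross terms that involve $y_2$ by

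$$\mathsf E\big[\omega_3(\eta)e^{\pm\mathrm ibh\rho\eta\,\xi^\top\theta^\perp}\mid\theta\big]=1+O\big((bh|\xi|)^{2m}\big).$$

Its total effect is at most $C\sum_u(bu)^{-2q}(bh)^{2m}\le C(bh)^{2(m-q)}$. The bias of $\sum_u\hat Q_u$ is thus $O\big((bh)^{2(m-q)}\big)$ in all dimensions.

**4. Variance —** We have

$$|D_u|\le Cb^m\rho^k. \tag{11}$$

For $u\ge1$ this follows from $|R|\le Cb^m$. For $u\le1$, the divided difference is at most $C(bu)^kb^{m-k}$ by (9). When $g=2$, the shift adds at most $Cbh\rho\,b^{m-1}\le Cb^m\rho^2$.

For nonempty $I\subset\{0,\dots,k\}$, let $p_{u,I}$ be the density of $(y_j)_{j\in I}$ modulo one. Each $y_j$ is uniform modulo one and independent of the differences between stencil points. Except when $g=2$ and $|I|=3$, the differences from one point of $I$ to the others have a joint density bounded by $C(bu)^{-g(|I|-1)}$ on a ball of radius $Cbu$. For $g\neq2$ this is immediate from the construction. For $g=2$ it holds because each difference is rotation invariant and its squared length has density at most $C(bu)^{-2}$. Reducing modulo one and using $\min(bu,1)\ge b\rho$, we obtain

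$$\|p_{u,I}\|_\infty\le C(b\rho)^{-g(|I|-1)}.$$

In the remaining case, given $(t,s,\theta)$, the point $y_2$ is uniform on a rectangle with sides $bs/2$ and $2bh\rho$. This rectangle covers each point of the torus at most $C(1+bu)$ times. Hence $\|p_u\|_\infty\le C(b\rho)^{-4}h^{-1}$. Since $nb^g\ge1$, it follows that

$$\max_In^{-|I|}\|p_{u,I}\|_\infty\le CT^{-1}\beta(\rho),\qquad \beta(\rho)=\begin{cases}\rho^{-gk},&g\ne2,\\ \rho^{-4}h^{-1},&g=2.\end{cases} \tag{12}$$

Let $H_{u,I}$ be the integral of $H_u$ over the variables outside $I$. Then $|H_{u,I}|\le\sup|\Omega_uD_u^2|\,p_{u,I}$, and $\int p_{u,I}^2\le\|p_{u,I}\|_\infty$. In the average $\hat Q_u$, terms from disjoint tuples are independent. The proportion of pairs of tuples that share $j$ points is at most $Cn^{-j}$. By Cauchy–Schwarz, their covariance is at most $\max_{|I|=j}\|H_{u,I}\|_2^2$. With (11) and (12), this gives

$$\operatorname{Var}\hat Q_u\le C\max(1,u)^{-4q}\;T^{-1}b^{4(m-q)}\;\rho^{4(k-q)}\beta(\rho).$$

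The factor $\rho^{4(k-q)}\beta(\rho)$ is proportional to a power of $\rho\in[h,1]$, so it is largest at an endpoint. At $\rho=h$ it equals $h^{4(m-q)-\kappa}=Th^{4(m-q)}$ in all three cases. At $\rho=1$ it equals one if $g\ne2$. If $g=2$, the power is $4-4q\le0$ and the maximum is at $\rho=h$. Summing standard deviations over $u$ yields

$$\Big(\operatorname{Var}\sum_u\hat Q_u\Big)^{1/2}\le C\Lambda\big\{(bh)^{2(m-q)}+T^{-1/2}b^{2(m-q)}\big\}.$$

**5. Proof of a) —** Steps 3 and 4 and (10) give the claim for $f_1=f_2$. The general case follows by polarization, since $(f_1\pm f_2)/2\in\mathcal F$.

The coefficients of $H_u$ are bounded by $C(bu)^{-2q}\|p_u\|_\infty$. These bounds are summable over $u$, with a sum polynomial in $T$. Together with the first bound of Lemma 5.4, this shows that $A$ is well defined and that its operator norm satisfies $\|A\|\le T^c$.

**6. Proof of b) —** Condition on the grid. Let $P_X$ be the law of $X$, and let $\Sigma$ be the covariance matrix of $(X(t_l))_{l\le T}$. On $L^2(P_X)$, consider the integral operators with kernels $Q(f_1,f_2)$ and $\mathbf f_1^\top A\mathbf f_2$. By duality, the first has the nonzero eigenvalues $\lambda_r^{(d)}$, and the second has those of $\Sigma^{1/2}A\Sigma^{1/2}$.

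By Weyl's inequality, their ordered positive eigenvalues, padded with zeros, differ by at most the $L^2(P_X\otimes P_X)$ distance between the kernels. By a) and Fubini's theorem, this distance has expectation at most $\Lambda^cT^{-\alpha_*}$.

Taking the positive semidefinite part does not increase the Frobenius distance to $\Sigma$. Hence $\mathsf E\|\hat\Sigma-\Sigma\|_F^2\le C_\varepsilon T^2/N$. We also have $\|\Sigma\|\le T$ and the standard inequality $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}$. Therefore

$$\mathsf E\big\|\hat\Sigma^{1/2}A\hat\Sigma^{1/2}-\Sigma^{1/2}A\Sigma^{1/2}\big\|\le T^c\,\mathsf E\big\{2T^{1/2}\|\hat\Sigma-\Sigma\|^{1/2}+\|\hat\Sigma-\Sigma\|\big\}\le C_\varepsilon T^{c+1}N^{-1/4}.$$

A second use of Weyl's inequality completes the proof. ∎

### 5.5 Proof of Proposition 2.4

**1. Lower bounds —** Step 1 of Appendix 5.3 gives the bound in b). For a deterministic grid, compare $\gamma_0$ with the function that has $\chi_I=1$ on $T$ empty cubes and $\chi_I=0$ elsewhere. The two agree on the grid. By (6), their values of $Q$ differ by at least $cT^{-\alpha_0}$.

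**2. Upper bounds —** By polarization it suffices to estimate $Q(f)$. Apply Lemma 5.4 to a lattice of at most $T/2$ points, with $b\asymp T^{-1/g}$. By (2) and (9), $Q(f)-Q(\tilde f)$ is the integral of

$$2(-1)^q\tilde f^{(2d)}R+(R^{(d)})^2,$$

which is bounded by $CT^{-\alpha_0}$. This proves a).

For b), add $\lfloor T/2^{q+1}\rfloor$ independent uniform points. Complete each to a forward-difference stencil of multi-order $d$ and step $T^{-\alpha_1}$, taken modulo one. Each stencil has at most $2^q$ points. As $m\ge q+1$, the difference quotient gives $R^{(d)}$ at the uniform point with error at most $CT^{-\alpha_1}$. Averaging the integrand over the uniform points then gives root mean squared error at most $CT^{-\alpha_0-1/2}=CT^{-\alpha_1}$. ∎
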